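# A Dimension-Free Error Bound for Divide-and-Conquer Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error incurred when the $\ell_1$ regularized Gaussian maximum likelihood problem is solved separately on clusters of variables. Hsieh, Dhillon, Ravikumar and Banerjee bounded this error in terms of the thresholded between-cluster covariances. Their bound requires these covariances to be small, carries a factor of the dimension, and involves the unknown solution. We remove all three restrictions. For every partition, we bound the error using only the thresholded cut, the penalty and the sub-problem solutions. We also show that the objective gap and the error inside the clusters are of second order in the cut. The dependence on the cut is optimal. When the variances are bounded relative to the penalty, our constant is $\kappa^{O(\log\kappa)}$, where $\kappa$ is a condition number of the sub-problems, and we prove a matching $\kappa^{\Omega(\log\kappa)}$ lower bound.

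## 1 Introduction

Let $S\succeq0$ be the sample covariance matrix of $p$ variables, and let $\lambda>0$. The graphical lasso estimates the inverse covariance matrix by

$$\Theta^*=\arg\min_{\Theta\succ0}f(\Theta),\qquad f(\Theta)=-\log\det\Theta+\operatorname{tr}(S\Theta)+\lambda\sum_{i,j}|\Theta_{ij}|. \tag{1}$$

For large $p$, one can split the variables into clusters, solve (1) on each, and assemble a block-diagonal approximation $\bar\Theta$. This is exact when no between-cluster entry of $S$ exceeds $\lambda$ in magnitude [9, 13]. Hsieh et al. [6] allowed larger entries and collected their excesses over $\lambda$ in a matrix $E$. They bounded $\|\Theta^*-\bar\Theta\|_F$ by $p\|E\|_F$ times a function of the spectra of $\bar\Theta$ and $\Theta^*$, provided $\|E\|_2$ is small.

Since $\bar\Theta$ solves (1) for a perturbed input, later stability results are also relevant. Chen, Xu and Zähle [2, Theorem 4.2] show that the solution is Lipschitz in $S\succeq0$ with any constant above $(p/\lambda)^2$. An entrywise leave-one-out bound with the same factor appears in [8, Lemma D.1]. A standard monotonicity argument gives the constant $\|\Theta^*\|_2\|\bar\Theta\|_2$, but $\|\Theta^*\|_2$ is unknown and can grow linearly in $p$. Self-concordant analysis [10, 12] avoids the unknown solution when the Newton decrement is below one, which is again a smallness condition. Fattahi and Sojoudi [5] bound the error of a different, closed-form approximation under conditions on the thresholded matrix.

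Can the error be controlled by the cut and the sub-problems alone, for any partition and in any dimension? We show that it can. The difficulty is that the natural dual feasible point, used in [6], need not be positive definite when $E$ is large. We instead interpolate between $\bar\Theta^{-1}$ and $S+\lambda I$, with a weight for each variable that decays away from the cut.

Section 2 sets up the framework. Section 3 proves the bound, and Section 4 gives instances showing how far it is sharp.

## 2 The Divide and Conquer Framework

Fix a partition of $\{1,\dots,p\}$. Let $\bar\Theta$ be the block-diagonal matrix whose blocks solve (1) on the clusters. Put $\bar W=\bar\Theta^{-1}$, $W^*=(\Theta^*)^{-1}$ and $\mathrm{gap}=f(\bar\Theta)-f(\Theta^*)$. Define

$$E_{ij}=\begin{cases}\max(|S_{ij}|-\lambda,0)&\text{if } i,j\text{ lie in different clusters},\\0&\text{otherwise},\end{cases}\qquad R_{ij}=\operatorname{sign}(S_{ij})E_{ij}.$$

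The map $\Pi$ sets the between-cluster entries of a matrix to zero. We write $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|_*$ for the nuclear norm. The dual constraint set is

$$\mathcal B=\{W=W^T:\ |W_{ij}-S_{ij}|\le\lambda\ \text{ for all } i,j\}.$$

Problem (1) has a unique solution, characterized as follows [1]: $\Theta\succ0$ is optimal if and only if

$$\Theta^{-1}=S+\lambda Z,\qquad |Z_{ij}|\le1,\qquad Z_{ij}=\operatorname{sign}\Theta_{ij}\ \text{ whenever }\Theta_{ij}\ne0. \tag{2}$$

Apply (2) to the whole problem and to each cluster. It shows that $W^*$ and $\bar W+R$ lie in $\mathcal B$, and that $W^*_{ii}=\bar W_{ii}=S_{ii}+\lambda$. It also gives

$$\langle\Theta,W\rangle\le\langle\Theta,S\rangle+\lambda\sum_{i,j}|\Theta_{ij}|=p\qquad\text{for }\Theta\in\{\Theta^*,\bar\Theta\},\ W\in\mathcal B, \tag{3}$$

$$(\Theta^*_{ij}-\bar\Theta_{ij})(W^*_{ij}-\bar W_{ij})\ge0\qquad\text{for } i,j\text{ in one cluster}. \tag{4}$$

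By the equality in (3), $\mathrm{gap}=\log\det\bar W-\log\det W^*$.

Our bounds use the following quantities, all known once the sub-problems are solved:

$$M=\|\bar W\|_2,\qquad m=\min\{\lambda,\sigma_{\min}(\bar W)\},\qquad\kappa=\frac Mm,\qquad\rho=\Big(1+\frac{\max_iS_{ii}}\lambda\Big)^{1/2}.$$

Note that $1\le\rho^2\le M/\lambda\le\kappa$. For a correlation matrix and a fixed penalty, $\rho$ is a constant.

## 3 Main Results: Error Bounds for Arbitrary Partitions

### 3.1 The distance from $\bar\Theta$ to $\Theta^*$

We first recall the bound to be improved.

**Theorem 1** ([6, Theorem 3]). *If $\|E\|_2\le(1-\gamma)\sigma_{\min}(\bar W)$ for some $\gamma>0$, then*

$$\|W^*-\bar W\|_F\le\frac{p\max(\|\bar W\|_2,\|W^*\|_2)}{\gamma\,\sigma_{\min}(\bar W)}\|E\|_F,$$

$$\|\Theta^*-\bar\Theta\|_F\le\frac{p\max(\|\bar\Theta\|_2,\|\Theta^*\|_2)^2\,\|\bar\Theta\|_2}{\gamma\min(\sigma_{\min}(\Theta^*),\sigma_{\min}(\bar\Theta))}\|E\|_F.$$

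The hypothesis is printed in [6] with $1/\|\bar W\|_2$. We state it with $1/\|\bar W^{-1}\|_2$, which is what the proof there uses.

Our main result is part (a) of the next theorem. Parts (b) and (c) give smaller constants for smaller cuts. Let $\psi(t)=\sqrt{2t}+t$.

**Theorem 2.** *The bounds*

$$\mathrm{gap}\le\Gamma, \tag{5}$$

$$\|W^*-\bar W\|_F\le\|\bar W\|_2\,\psi(\Gamma),\qquad\|\Theta^*-\bar\Theta\|_F\le\frac2\gamma\|\bar\Theta\|_2\,\psi(\Gamma), \tag{6}$$

$$\|\Pi W^*-\bar W\|_F\le\frac9\gamma\|\bar W\|_2\,\Gamma,\qquad\|\Pi\Theta^*-\bar\Theta\|_F\le\frac9\gamma\|\bar\Theta\|_2\,\Gamma \tag{7}$$

*hold in each of the following cases.*

*(a) For every $S\succeq0$, every $\lambda>0$ and every partition, with*

$$\gamma=\frac1{2\kappa},\qquad\Gamma=10^3\kappa^4\Big(\frac M\lambda\Big)^{2L}\frac{\|E\|_F^2}{m^2},\qquad L=\lceil\rho\log(3\kappa)\rceil.$$

*(b) If every row of $E$ has Euclidean norm at most $m/(4\kappa)$, with $\gamma=1/(2\kappa)$ and $\Gamma=12\kappa^2\|E\|_F^2/m^2$.*

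*(c) Under the hypothesis of Theorem 1, with the same $\gamma$ and $\Gamma=\|\bar\Theta\|_2^2\|E\|_F^2/(2\gamma)$.*

No right-hand side involves $p$, the number of clusters, $\|S\|_2$ or $\Theta^*$.

*Proof.* We use the following lemma, proved in Section 3.2.

**Lemma 1.** *In each of the three cases there is a matrix $\hat W\in\mathcal B$ with $\hat W\succeq\gamma\bar W$ and $\log\det\bar W-\log\det\hat W\le\Gamma$.*

We first convert log-determinant gaps into distances. This step is familiar from self-concordant analysis [10]; see also [11]. For $A,B\succ0$, let $1+t_1,\dots,1+t_p$ be the eigenvalues of $AB^{-1}$, and put

$$D(A,B)=\langle A,B^{-1}\rangle-p-\log\det(AB^{-1})=\sum_i\omega(t_i),$$

where

$$\omega(t)=t-\log(1+t)=t^2\int_0^1\frac{u\,du}{1+ut}. \tag{8}$$

Let $r=(\sum_it_i^2)^{1/2}$. Since $\omega(t)/t^2$ is decreasing, $D(A,B)\ge\omega(r)$. Also $\omega(\psi(t))\ge t$, because $e^{\sqrt{2t}}\ge1+\psi(t)$. Hence

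$$\|A^{1/2}B^{-1}A^{1/2}-I\|_F=\|B^{-1/2}AB^{-1/2}-I\|_F=r\le\psi(D(A,B)). \tag{9}$$

By (3) and Lemma 1,

$$D(W^*,\bar W)\le\mathrm{gap},\qquad D(\hat W,W^*)\le\Gamma-\mathrm{gap},\qquad D(\hat W,\bar W)\le\Gamma. \tag{10}$$

As $D\ge0$, this proves (5), and all three divergences are at most $\Gamma$.

Set $X=\bar W^{1/2}\Theta^*\bar W^{1/2}$. Applying (9) to the first divergence gives $\|X^{-1}-I\|_F\le\psi(\Gamma)$. Applying it to the other two gives $\|\hat W^{1/2}(\Theta^*-\bar\Theta)\hat W^{1/2}\|_F\le2\psi(\Gamma)$. Since $\|\bar W^{1/2}\hat W^{-1/2}\|_2^2\le1/\gamma$, we obtain $\|X-I\|_F\le2\psi(\Gamma)/\gamma$. These estimates imply (6).

For (7), let $P=\Pi(X-I)$ and $Q=\Pi(X^{-1}-I)$. Because $\bar W$ is block diagonal,

$$P=\bar W^{1/2}(\Pi\Theta^*-\bar\Theta)\bar W^{1/2},\qquad Q=\bar\Theta^{1/2}(\Pi W^*-\bar W)\bar\Theta^{1/2}.$$

Thus $\langle P,Q\rangle\ge0$ by (4), and

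$$\max(\|P\|_F,\|Q\|_F)\le\|P+Q\|_F\le\|X+X^{-1}-2I\|_F.$$

The last matrix equals both $(X-I)+(X^{-1}-I)$ and $(X-I)(I-X^{-1})$. As $\gamma\le1$, its norm is at most $\gamma^{-1}\min\{3\psi(\Gamma),2\psi(\Gamma)^2\}$. The first term in the minimum is at most $9\Gamma$ when $\Gamma\ge1/2$, and the second is at most $9\Gamma$ when $\Gamma\le1/2$. This proves (7). □

Theorem 1 also improves in its original form, by a factor of at least $p/\sqrt\gamma$.

**Corollary 1.** *Under the hypothesis of Theorem 1,*

$$\|W^*-\bar W\|_F\le\frac{\max(\|\bar W\|_2,\|W^*\|_2)}{\sqrt\gamma\,\sigma_{\min}(\bar W)}\|E\|_F,\qquad\|\Theta^*-\bar\Theta\|_F\le\frac{\max(\|\bar\Theta\|_2,\|\Theta^*\|_2)\|\bar\Theta\|_2}{\sqrt\gamma}\|E\|_F.$$

*Proof.* Taylor's theorem for $-\log\det$ gives $\|A-B\|_F^2\le2\max(\|A\|_2,\|B\|_2)^2D(A,B)$. Apply this to $D(W^*,\bar W)=D(\bar\Theta,\Theta^*)\le\Gamma$, with $\Gamma$ from case (c). □

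### 3.2 Constructing the feasible point

Interpolation with one scalar weight is a known way to obtain dual feasible points [7], but it perturbs every variable. We use a quadratic partition of unity instead, an idea borrowed from IMS localization [4]. The goal of charging the determinant loss to individual edges is in the spirit of the inequality of Csikvári and Szegedy [3] for homogeneous Gaussian fields. We need one estimate, proved in the Appendix.

**Lemma 2.** *If $U,V\succeq aI$ with $a>0$, and $V-U=A+B$, then*

$$\log\det U-\log\det V\le-\langle U^{-1},A\rangle+\frac32\Big(\frac{\|A\|_F^2}{a^2}+\frac{\|B\|_*}a\Big).$$

*Proof of Lemma 1.* In case (c), take $\hat W=\bar W+R$, as in [6]. Since $\|R\|_2\le\|E\|_2$, the eigenvalues $t_i$ of $\bar\Theta^{1/2}R\bar\Theta^{1/2}$ are at least $\gamma-1$, so $\hat W\succeq\gamma\bar W$. They sum to $\langle\bar\Theta,R\rangle=0$. By (8), the log-determinant loss is $\sum_i\omega(t_i)\le\sum_it_i^2/(2\gamma)\le\Gamma$.

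For (a) and (b), divide $S$ and $\lambda$ by $M$, which leaves $\gamma$ and $\Gamma$ unchanged. Then $M=1$ and $1/\kappa=m\le\lambda\le1$. Put $T=S+\lambda I$ and $G=T-\bar W$. We have

$$T\succeq mI,\qquad mI\preceq\bar W\preceq I,\qquad T_{ii}=\bar W_{ii}\le1,$$

$$|\bar W_{ij}|\le\rho^2\lambda,\qquad|G_{ij}|\le\min(\lambda+E_{ij},1).$$

The rows of $\bar W$ have Euclidean norm at most $1$, and those of $\bar\Theta$ at most $\kappa$.

**Step 1: weights.** Call $i$ *heavy* if row $i$ of $E$ has norm greater than $m^2/4$. Set $y^0_j=1$ for heavy $j$. For the other $j$, set

$$y^0_j=\max_{i\text{ heavy}}\frac{E_{ij}}{\lambda+E_{ij}},$$

where an empty maximum is zero. There are at most $16\kappa^4\|E\|_F^2$ heavy indices, so $\|y^0\|_2^2\le17\kappa^4\|E\|_F^2$. Define

$$q_{ij}=\min\Big(e^{-1/\rho},\frac{|\bar W_{ij}|}{2\lambda}\Big),\qquad y^{t+1}_j=\max_iq_{ij}y^t_i,\qquad x_j=\max_{0\le t\le L}y^t_j\in[0,1].$$

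Since $\sum_jq_{ij}^2\le1/(4\lambda^2)$, we have $\|y^{t+1}\|_2^2\le\|y^t\|_2^2/(4\lambda^2)$. Summing over $t$ gives

$$\|x\|_2^2\le23\,\kappa^4\lambda^{-2L}\|E\|_F^2. \tag{11}$$

Also $\|y^L\|_\infty\le e^{-L/\rho}\le m/3$. If $x_i>m/3$, the maximum defining $x_i$ is therefore attained at some $t<L$. Consequently,

$$x_i>m/3\quad\Longrightarrow\quad x_j\ge q_{ij}x_i\ \text{ for all }j. \tag{12}$$

**Step 2: interpolation.** Let $s_i=2x_i/(1+x_i^2)$ and $c_i=(1-x_i^2)/(1+x_i^2)$, so that $s_i^2+c_i^2=1$. With $D_s=\operatorname{diag}(s)$ and $D_c=\operatorname{diag}(c)$, put

$$V=D_sTD_s+D_c\bar WD_c\succeq mI.$$

Direct calculation gives

$$T_{ij}-V_{ij}=(1-s_is_j)G_{ij}+h_{ij}\bar W_{ij},\qquad h_{ij}=1-s_is_j-c_ic_j=\frac{2(x_i-x_j)^2}{(1+x_i^2)(1+x_j^2)}.$$

We measure the remaining infeasibility by

$$F_{ij}=\big[(1-s_is_j)(\lambda+E_{ij})+h_{ij}|\bar W_{ij}|-\lambda\big]_+.$$

The matrix $F$ is symmetric and nonnegative, with zero diagonal.

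Suppose $i,j$ lie in different clusters. Then $F_{ij}=[E_{ij}-s_is_j(\lambda+E_{ij})]_+\le E_{ij}$. If $i$ is heavy, then $s_i=1$ and $s_j\ge x_j\ge E_{ij}/(\lambda+E_{ij})$, so $F_{ij}=0$.

Suppose $i,j$ lie in one cluster and $x_i\ge x_j$. Then

$$F_{ij}\le2\big[(x_i-x_j)^2|\bar W_{ij}|-2\lambda x_ix_j\big]_+\le2x_i^2|\bar W_{ij}|. \tag{13}$$

We claim that $F_{ij}=0$ if $x_i>m/3$. By (12), $r=x_j/x_i$ lies in $[q_{ij},1]$, and it suffices to show $(1-r)^2|\bar W_{ij}|\le2\lambda r$. This is immediate if $r\ge|\bar W_{ij}|/(2\lambda)$. Otherwise $r\ge e^{-1/\rho}$, and

$$\frac{(1-r)^2}{2r}=\cosh(\log r)-1\le\cosh(1/\rho)-1\le\frac1{\rho^2}\le\frac\lambda{|\bar W_{ij}|}.$$

Combining the two cases, every row of $F$ has norm at most $m^2/4+2m^2/9\le\eta:=m^2/2$. Moreover,

$$\|F\|_F^2\le\|E\|_F^2+\frac{4m^2}9\sum_{i,j}(x_i^2+x_j^2)\bar W_{ij}^2\le\|E\|_F^2+m^2\|x\|_2^2. \tag{14}$$

**Step 3: restoring feasibility.** Using the ordinary matrix square, define

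$$K=\frac{(F+\eta I)^2}{2\eta\lambda},\qquad\hat W=V+K\circ G.$$

Then $K\succeq0$, $K_{ij}\ge F_{ij}/\lambda$ and $K_{ii}\le\eta/\lambda\le m/2$. Hence every entry of $K$ lies in $[0,m/2]$. By the Schur product theorem, $K\circ T\succeq0$ and $K\circ\bar W\preceq K\circ I\preceq(m/2)I$. Therefore

$$\hat W\succeq\frac m2I\succeq\frac1{2\kappa}\bar W.$$

On the diagonal, $\hat W_{ii}=S_{ii}+\lambda$. For $i\ne j$,

$$S_{ij}-\hat W_{ij}=(1-s_is_j-K_{ij})G_{ij}+h_{ij}\bar W_{ij}.$$

If $K_{ij}\le1-s_is_j$, the magnitude of this expression is at most $\lambda+F_{ij}-\lambda K_{ij}\le\lambda$. Otherwise it is at most $K_{ij}-(1-s_is_j)+h_{ij}\le K_{ij}\le\lambda$. Thus $\hat W\in\mathcal B$.

**Step 4: the determinant.** Since $I\circ G=0$, we have $\hat W-\bar W=A+B$ with

$$A=\frac{F\circ G}\lambda,\qquad B=D_sTD_s+(D_c\bar WD_c-\bar W)+\frac{F^2\circ T-F^2\circ\bar W}{2\eta\lambda}.$$

Clearly $\|A\|_F\le\kappa\|F\|_F$. The matrix $\bar\Theta$ is supported within clusters, where $|G_{ij}|\le\lambda$. So (13) and Cauchy–Schwarz give

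$$|\langle\bar\Theta,A\rangle|\le2\sum_{i,j}(x_i^2+x_j^2)|\bar W_{ij}||\bar\Theta_{ij}|\le4\kappa\|x\|_2^2.$$

The first term of $B$ is positive semidefinite with trace at most $4\|x\|_2^2$. The second equals $(D_c-I)\bar WD_c+\bar W(D_c-I)$, so its nuclear norm is at most $2\sum_i(1-c_i)\le4\|x\|_2^2$. Both $F^2\circ T$ and $F^2\circ\bar W$ are positive semidefinite with trace at most $\|F\|_F^2$. Hence $\|B\|_*\le8\|x\|_2^2+2\kappa^3\|F\|_F^2$.

Lemma 2 with $a=m/2$, followed by (14), gives

$$\log\det\bar W-\log\det\hat W\le28\kappa\|x\|_2^2+12\kappa^4\|F\|_F^2\le12\kappa^4\|E\|_F^2+40\kappa^2\|x\|_2^2.$$

Substituting (11) and recalling $m=1/\kappa$ proves case (a). In case (b) no index is heavy, so $x=0$ and only the first term remains. □

### 3.3 Consequences for clustering

Between clusters, $|W^*_{ij}|\ge E_{ij}$. Together with Theorem 2(a), this shows that every partition satisfies

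$$\|E\|_F\le\|W^*-\bar W\|_F\le C(\kappa)\big(\|E\|_F+\|E\|_F^2/m\big),$$

where $C(\kappa)$ depends only on $\kappa$. Among partitions with bounded $\kappa$, the cut targeted by the clustering step of [6] thus controls the error from both sides, uniformly in $p$. By (7), the first-order error lies entirely between clusters.

The worst-case constant is large. On a given instance, however, $\hat W$ can be computed in $O(Lp^2+p^3)$ operations, and (5)–(7) hold with $\Gamma$ replaced by the observed value of $\log\det\bar W-\log\det\hat W$.

## 4 Lower Bounds

### 4.1 Dependence on the cut

Let $\lambda=1/4$, $n\ge2$ and $0<\epsilon\le1/4$. Take the correlation matrix on $\{0,\dots,n\}$ with $S_{0j}=\lambda+\epsilon$ and $S_{jk}=(\lambda+\epsilon)^2$ for distinct $j,k\ge1$. Separate variable $0$ from the rest. Then $\bar W=\frac54I$, $\kappa=5$ and $\|E\|_F^2=2n\epsilon^2$.

The solution has $W^*_{ii}=5/4$, $W^*_{0j}=\epsilon$ and $W^*_{jk}=4\epsilon^2/5$. Indeed, with $r=4\epsilon/5$, the inverse of this matrix has entries

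$$\Theta^*_{jk}=0,\qquad\Theta^*_{0j}=-\frac45\frac r{1-r^2},\qquad\Theta^*_{00}=\frac45\Big(1+\frac{nr^2}{1-r^2}\Big),$$

so (2) holds. The gap is $-n\log(1-r^2)$.

The left sides of (5) and (7) are therefore of order $\|E\|_F^2$, and those of (6) are of order $\|E\|_F+\|E\|_F^2$, uniformly in $n$ and $\epsilon$. Every bound in Theorem 2(a) has the right order, for small and large cuts alike.

### 4.2 Dependence on the conditioning

**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold, with partitions into two clusters.*

*(a) There are instances with $\lambda=1/40$, $\rho\le67$, $\|E\|_F=6\sqrt6$ and $\kappa\to\infty$ on which $\mathrm{gap}$, $\|W^*-\bar W\|_F$ and $\|\Theta^*-\bar\Theta\|_F$ all exceed $\kappa^{c\log\kappa}$.*

*(b) There are instances with $1\le M\le5$, $\kappa\le25\rho^2$, $\|E\|_F\le\rho^3$ and $\rho\to\infty$ on which the same three quantities exceed $\exp(c\rho^{2/5})$.*

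*Proof.* By (9) and (10), $\|W^*-\bar W\|_F\le M\psi(\mathrm{gap})$. By concavity and (3),

$$\mathrm{gap}\le\langle\Theta^*,\bar W\rangle-p\le-\langle\Theta^*,R\rangle\le\|E\|_F\|\Theta^*-\bar\Theta\|_F.$$

In both constructions $M$ and $\|E\|_F$ are polynomially bounded in $\kappa$, so it suffices to bound $\|W^*-\bar W\|_F$ from below.

We will set $S=Y-\lambda Z$ for symmetric matrices with $|Z_{ij}|\le1$, and check two properties:

1. $\Pi Y\succ0$, and $Z$ equals the sign of $(\Pi Y)^{-1}$ on the support of that matrix.
2. $S\succeq0$, so that $S$ is a sample covariance matrix.

By (2), $\bar W=\Pi Y$, and $\Delta=W^*-Y$ then satisfies

$$\Delta_{ii}=0,\qquad Z_{ij}\Delta_{ij}\le0\ \text{ whenever }|Z_{ij}|=1. \tag{15}$$

**(a) The instance.** For $n\ge3$, put $\nu=2^{-15(n+1)}$ and $d=5184/\nu$. Take a tree with root $o$, levels $0,\dots,n+1$, and $3d$ children at each non-leaf.

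Each node $v$ has a coordinate $z_v$. Each non-leaf also has a triple of further coordinates, with indicator vector $\mathbf 1_v$. At leaves put $\mathbf 1_v=0$. To each pair $i<j$ in the triple of $u$, assign $d$ of the children $v$ of $u$, and set $b_v=e_i-e_j$. Put $b_o=0$ and

$$a_v=e_{z_v}-\frac{b_v}{12}-6\,\mathbf 1_v,\qquad\nu_v=\begin{cases}-1&v=o,\\1&v\text{ a leaf},\\\nu&\text{otherwise}.\end{cases}$$

The $a_v$ and the unit vectors of the triple coordinates form a basis. Let $Y$ be the matrix whose bilinear form is diagonal in this basis, with value $\nu_v$ on $a_v$ and $1$ on those unit vectors. The clusters are $\{z_o\}$ and its complement.

Define $Z$ as follows.

- It equals $1$ on the diagonal and $-1$ on off-diagonal entries inside a triple.
- On the remaining entries in the support of $a_va_v^T$, it equals the sign of $a_va_v^T$. Each such entry belongs to only one $v$.
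- For distinct siblings with $b_v=b_{v'}$, its $(v,v')$ block is $-\frac16(\mathbf 1_v-e_{z_v})(\mathbf 1_{v'}-e_{z_{v'}})^T-\frac56e_{z_v}e_{z_{v'}}^T$.
- All other entries are zero.

*Property 1.* We have $Y_{z_oz_o}=107$. The other block of $Y$ is positive definite, with inverse $I_{\rm triples}+\sum_{v\ne o}a_va_v^T/\nu_v$. An off-diagonal entry of this inverse inside a triple is at most $36/\nu-d/144=0$. All other nonzero entries have the required sign by definition.

*Property 2.* Fix a vector $\xi$. Put $\zeta_v=\xi_{z_v}$, $s_v=\mathbf 1_v^T\xi$ and $\tau_v=s_v-\zeta_v$. For a non-leaf $u$, let $\delta_u$ be the restriction of $\xi$ to its triple, minus the mean. Let $\zeta_{u,b}$ and $\tau_{u,b}$ be the sums of $\zeta_v$ and $\tau_v$ over the children with $b_v=b$, and put $h_u=\frac1{12}\sum_b\zeta_{u,b}b$. With $u$ ranging over non-leaves,

$$\xi^TY\xi=\sum_v\nu_v\zeta_v^2+\sum_u\Big[\tfrac13(s_u+18\zeta_u)^2+\|\delta_u+h_u\|^2\Big],$$

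$$-\xi^TZ\xi=\sum_v\phi_v+\sum_u\Big[-2\|\delta_u\|^2+\sum_b\big(\tfrac16\tau_{u,b}^2-2\tau_{u,b}\,b^T\delta_u+\tfrac56\zeta_{u,b}^2\big)\Big].$$

Here $\phi_o=\frac13s_o^2+2s_o\zeta_o-\zeta_o^2$, and $\phi_v=\frac16s_v^2+\frac73s_v\zeta_v-2\zeta_v^2$ for $v\ne o$.

On a triple, $\sum_bbb^T=3I-\mathbf 1\mathbf 1^T$. Hence $\sum_b(b^T\delta_u)^2=3\|\delta_u\|^2$ and $\sum_b\zeta_{u,b}^2\ge48\|h_u\|^2$. Minimizing over $\tau_{u,b}$ shows that the bracket in $-\xi^TZ\xi$ is at least $-20\|\delta_u\|^2+40\|h_u\|^2$. Multiplying this by $\lambda=1/40$ and adding $\|\delta_u+h_u\|^2$ gives $\frac12\|\delta_u+2h_u\|^2\ge0$.

What remains of $\xi^TS\xi$ is one quadratic form in $(s_v,\zeta_v)$ for each node. At a leaf it is $(1-2\lambda)\zeta_v^2$. At an intermediate node, after dropping $\nu\zeta_v^2$, and at the root, its matrices are respectively

$$\begin{pmatrix}\frac13+\frac\lambda6&6+\frac{7\lambda}6\\6+\frac{7\lambda}6&108-2\lambda\end{pmatrix},\qquad\begin{pmatrix}\frac{1+\lambda}3&6+\lambda\\6+\lambda&107-\lambda\end{pmatrix}.$$

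Their determinants are $\frac{10}3\lambda-\frac{61}{36}\lambda^2>0$ and $\frac13(70\lambda-1-4\lambda^2)>0$. Thus $S\succeq0$.

*The parameters.* The only nonzero between-cluster entries of $S$ join $z_o$ to the root triple, and they equal $6+\lambda$. So $\|E\|_F=6\sqrt6$. Since $Y_{ii}\le109$, we have $\rho\le67$. Absolute row sums give $M=O(d)$ and $\|\bar\Theta\|_2=O(d^2)$. Also $M\ge107$ and $\|\bar\Theta\|_2\ge1/\nu$. Hence $\log\kappa$ and $\log d$ are both of order $n$.

*The error.* For a non-leaf $v$, let $t_v$ be the sum of $\Delta_{ij}$ over the three pairs in its triple. If $v\ne o$ and $b_v=e_i-e_j$, then (15) gives

$$0\le a_v^TW^*a_v\le\nu+72t_v-\frac{\Delta_{ij}}{72}.$$

At the root, the same calculation gives $0\le-1+72t_o$. Let $\bar t_\ell$ be the average of $t_v$ over level $\ell$. Then

$$\bar t_0\ge\frac1{72},\qquad\bar t_{\ell+1}\ge\frac{\bar t_\ell}{15552}-\nu\quad(\ell<n).$$

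Since $15552<2^{14}$, induction gives $\bar t_\ell\ge2^{-15(\ell+1)}$ for $\ell\le n$. In particular, $\bar t_n\ge\nu$. Cauchy–Schwarz over the $(3d)^n$ triples at level $n$ yields

$$\|W^*-\bar W\|_F^2\ge\tfrac23(3d)^n\nu^2\ge d^{\,n-2}=\kappa^{\Omega(\log\kappa)}.$$

**(b) The instance.** Let $g$ be a large power of two, and let $H_0$ be a Hadamard matrix of order $g^2$. Put

$$H=\frac1g\begin{pmatrix}0&H_0\\H_0^T&0\end{pmatrix},\qquad U_b=H^{b_1}\otimes\cdots\otimes H^{b_6}\quad(b\in\mathbb F_2^6).$$

The $U_b$ are symmetric and orthogonal, have disjoint supports, and satisfy $U_bU_{b'}=U_{b+b'}$. The nonzero entries of $U_b$ are $\pm g^{-|b|}$, where $|b|$ is the Hamming weight.

Let $\mathcal C=\{000000,111100,001111,110011\}$ and $U=U_{101010}$. The four characters $\chi$ of $\mathcal C$ give mutually orthogonal projections $P=\frac14\sum_{b\in\mathcal C}\chi(b)U_b$. These have rank $r=16g^{12}$, sum to $I$ and commute with $U$. The nonzero words of $\mathcal C$ have weight four, and all words of $101010+\mathcal C$ have weight three. Therefore $g^4(4P-I)$ is the sign pattern of the off-diagonal part of $P$, and $4g^3UP$ is the sign pattern of $UP$.

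Take a ternary tree with root $o$ and levels $0,\dots,g+5\log_2g$. Give each node $v$ a block of $4r$ coordinates and one of the four projections $P_v$, so that the children of any node receive the other three. The clusters are the root block and its complement. Put

$$\lambda=g^{-5},\qquad\theta=\sqrt{3-18/g},\qquad\nu_1=-g^{-3},\qquad\nu_\ell=2^{\max(\ell-g,0)}g^{-5}\quad(\ell\ge2).$$

Let $Y_{oo}=I$, and let $Z_{vv}=I-g^4(4P_v-I)$ for all $v$. For $v$ at level $\ell\ge1$ with parent $u$, let

$$Y_{vv}=I-P_v+(\theta^2+\nu_\ell)P_v,\qquad Y_{uv}=Y_{vu}=\theta UP_v,\qquad Z_{uv}=Z_{vu}=-4g^3UP_v.$$

All other blocks vanish.

Each edge $(u,v)$ couples only the copies of the range of $P_v$ at $u$ and at $v$. In a suitable orthonormal basis, $Y$ and $S$ are therefore direct sums of positive scalars and, respectively, the blocks

$$\begin{pmatrix}1&\theta\\\theta&\theta^2+\nu_\ell\end{pmatrix},\qquad\begin{pmatrix}1-g^{-1}-g^{-5}&\theta+4g^{-2}\\\theta+4g^{-2}&\theta^2+\nu_\ell+3g^{-1}-g^{-5}\end{pmatrix}.$$

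*Property 2.* The second determinant is at least $(15-8\sqrt3)g^{-2}-O(g^{-3})>0$.

*Property 1.* The first determinant is $\nu_\ell$, which is positive for $\ell\ge2$. For $\ell=1$, the map $\Pi$ deletes the off-diagonal entries. So $\Pi Y\succ0$.

The inverse of $\Pi Y$ has root block $I$, edge blocks $-\theta UP_v/\nu_\ell$ for $\ell\ge2$, and diagonal blocks $\alpha_\ell P_v+\beta_\ell(I-P_v)$ for $\ell\ge1$. Here $\alpha_1=1/(\theta^2+\nu_1)$ and $\alpha_\ell=1/\nu_\ell$ for $\ell\ge2$. At non-leaves $\beta_\ell=1+\theta^2/\nu_{\ell+1}$, while at leaves $\beta_\ell=\alpha_\ell=1$. Since $\theta^2\ge2$, we have $\beta_\ell\ge\alpha_\ell$ throughout. The signs thus agree with $Z$.

*The parameters.* The blocks show that $1\le M\le5$ and $\sigma_{\min}(\bar W)\ge g^{-5}/5$. Hence $g^5\le\rho^2\le\kappa\le25g^5$. Between clusters $E_{ij}=|Y_{ij}|$, so $\|E\|_F^2=6\theta^2r\le288g^{12}\le\rho^6$.

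*The error.* Put $t_v=\langle P_v,\Delta_{vv}\rangle/r$. By (15), $t_o\ge0$. For an edge $(u,v)$, let $C$ be the block row with $-\theta UP_v$ at $u$ and $P_v$ at $v$. Again by (15),

$$0\le\frac1r\operatorname{tr}(CW^*C^T)\le\nu_\ell+t_v+\frac{\theta^2}r\langle P_v,\Delta_{uu}\rangle.$$

Over the three children of $u$, the last inner products sum to $\operatorname{tr}\Delta_{uu}-rt_u=-rt_u$. The level averages therefore satisfy $\bar t_\ell\ge(1-6/g)\bar t_{\ell-1}-\nu_\ell$. This gives $\bar t_1\ge g^{-3}$ and, for large $g$,

$$\bar t_g\ge(1-6/g)^gg^{-3}-g^{-4}\ge g^{-4}.$$

Since $\|\Delta_{vv}\|_F^2\ge rt_v^2$ and level $g$ has $3^g$ nodes,

$$\|W^*-\bar W\|_F^2\ge3^gg^{-8}=\exp\big(\Omega(\rho^{2/5})\big).\qquad\square$$

Theorems 2 and 3 determine the growth of the best constant $C$ in the inequality $\mathrm{gap}\le C\|E\|_F^2/m^2$. Over instances with $\rho\le\rho_0$, for any fixed $\rho_0\ge67$, its logarithm is of order exactly $\log^2\kappa$. With no restriction on $\rho$, its logarithm lies between $\Omega(\kappa^{1/5})$ and $O(\kappa^{1/2}\log^2\kappa)$. We have not determined the exponent in this second regime.

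## Appendix: Proof of Lemma 2

Let $N=U^{-1}-V^{-1}=U^{-1}(A+B)V^{-1}$. Write $\alpha=\|A\|_F/a$, $\beta=\|B\|_*/a$ and $z=a\|N\|_F$. Concavity of $\log\det$ gives

$$\log\det U-\log\det V\le-\langle V^{-1},A+B\rangle\le-\langle U^{-1},A\rangle+z\alpha+\beta.$$

Both inverses lie between $0$ and $I/a$, so $\|N\|_2\le1/a$. Hence

$$z^2=a^2\langle N,U^{-1}AV^{-1}\rangle+a^2\langle N,U^{-1}BV^{-1}\rangle\le z\alpha+\beta.$$

It follows that $z\le\alpha+\sqrt\beta$, and therefore $z\alpha+\beta\le\alpha^2+\alpha\sqrt\beta+\beta\le\frac32(\alpha^2+\beta)$. □
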